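# On Learning in Tandem Networks When the Cost of Passing Is Private

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider myopic Bayesian agents in a tandem who must decide between two states, using signals with bounded likelihood ratios. Each agent either guesses the state or sends a "don't know" message. It is known that a network with three messages and common costs does not learn. We ask how far this impossibility extends when the costs of the "don't know" messages are private and are drawn independently from one fixed distribution. Information cascades then need not occur, and the known argument no longer applies.

We prove that learning in probability still fails with three messages, for every cost distribution. It also fails with any finite number of messages if the log-likelihood ratio or the cost vector has a bounded density. The impossibility does not hold in general, however. For every informative symmetric binary signal, we construct a cost distribution on ten messages under which the network learns in probability and, almost surely, no agent is indifferent.

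# Chapter 1. Introduction

## 1.1 Motivation

People differ in how readily they say "I don't know". Dia [Dia09] added this answer to the myopic tandem and showed that it does not produce learning from bounded signals. The agents in that model all pay the same cost for passing. The subjects of the accompanying experiment, by contrast, ranged from never passing to always passing.

The common cost is essential to the proof, which observes that everyone copies a sufficiently reliable guess. Suppose instead that the cost is private and uniform on $(0,1/2)$. However reliable a guess is, some successors now pass, and whether they do depends on their signals. New information therefore never stops entering the network. Nor is the size of the alphabet an obstacle, since designed rules can learn with three messages [Kop75].

## 1.2 Problem Statement

We keep the network and the $D$-message cost structure of [Dia09], and let each agent draw her costs privately from a distribution that does not depend on her position. Can such a network learn from bounded signals?

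## 1.3 Contributions

All three results concern two states and bounded likelihood ratios.

1. If the log-likelihood ratio or the cost vector has a bounded density, there is no learning for any finite $D$ (Theorem 1).
2. If $D=3$, there is no learning for any signal structure or cost distribution (Theorem 2).
3. If $D=10$, then for every informative symmetric binary signal some cost distribution produces learning in probability (Theorem 3).

The third result shows that the density assumption cannot be dropped from the first, and that the restriction on $D$ cannot be dropped from the second. We do not settle the cases $4\le D\le9$ without a density assumption.

## 1.4 Outline

Chapter 2 reviews related work. Chapters 3 and 4 set up the model and its elementary properties. Chapter 5 proves the theorems, and Chapter 6 concludes.

# Chapter 2. Background and Prior Work

## 2.1 Decentralized Hypothesis Testing

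Cover [Cov69] and Koplowitz [Kop75] learn from Bernoulli observations with four and three messages, respectively. Their rules vary with time and test blocks of agents for long runs of signals. Our example borrows this idea. Hellman and Cover [HC70] show that time-invariant rules cannot learn from bounded signals, by bounding how far apart the stationary odds of the messages can be. We use a version of that bound in Theorem 1.

Our model falls between these two settings. The population is the same at every position, but the meaning of a message changes, and the transition probabilities change with it.

Drakopoulos, Ozdaglar and Tsitsiklis [DOT13] prove that, with bounded signals, no rules at all learn from a single binary message. They also show that forward-looking agents with a common objective fail with any fixed window of binary actions.

## 2.2 Social and Observational Learning

Smith and Sørensen [SS00] study private preference types when the whole history is observed. In that setting Goeree, Palfrey and Rogers [GPR06] obtain complete learning from bounded signals when tastes are sufficiently diverse. The closest work on sparse networks is by Lobel and Sadler [LS16], who find that diversity harms learning there. Their actions are binary, so in a tandem with bounded signals even a designer would fail.

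Kartik, Lee, Liu and Rappoport [KLLR24] allow general action sets but assume common preferences. Chen [Che26] obtains learning from binary signals with common preferences and bounded neighborhoods, using a specially constructed network rather than a tandem.

## 2.3 Summary for Tandem Networks

| | $D=3$ | $4\le D\le9$ | $D\ge10$ |
|---|---|---|---|
| Myopic, common costs | N [Dia09] | N (same argument) | N (same argument) |
| Myopic, private costs, a bounded density | **N** | **N** | **N** |
| Myopic, private costs, unrestricted | **N** | open | **Y** |
| Designed | Y [Kop75] | Y [Cov69] | Y |

Table 2.1: Bounded likelihood ratios. Y means that some instance learns in probability, and N that none does. Bold entries are proved here.

# Chapter 3. The Model

## 3.1 The Network

The state is $H_0$ or $H_1$, with equal prior probabilities. We write $P_i$ and $E_i$ for probability and expectation under $H_i$. Agent $t$ observes a signal $X_t$ and, if $t>1$, the message $M_{t-1}$. She then sends $M_t$.

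The signals are i.i.d. given the state. Their log-likelihood ratio $\ell=\log(dP_1/dP_0)$ satisfies $|\ell|\le b$, and we put $B=e^b$. There are $D\ge3$ messages: the *guesses* 0 and 1, and $D-2$ *passes*. When $D=3$, the pass is written $*$.

## 3.2 The Decision Problem

A correct guess costs 0 and an incorrect guess costs 1. Pass $m$ costs $c_m$ under $H_0$ and $d_m$ under $H_1$, where $c_m,d_m\in(0,1/2)$ and distinct passes have distinct cost pairs. The vector $(c_m,d_m)_m$ is the agent's *type*. Types are private, i.i.d. with a commonly known law $\mu$, and independent of the state and the signals.

The network operates *myopically* if every agent minimizes her own posterior expected cost. As in the threshold rules of [Dia09], a tie goes to the message that is best at a slightly higher posterior probability of $H_1$.

# Chapter 4. Learning: Definitions and Basic Properties

## 4.1 Learning and Smoothness

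Let $p_t(m)=P_0(M_t=m)$ and $q_t(m)=P_1(M_t=m)$. One of these is positive exactly when the other is.

**Definition 1.** The network *learns in probability* if $p_t(0)\to1$ and $q_t(1)\to1$.

**Definition 2.** The network is *smooth* if $\ell$ has a bounded density, or if $\mu$ has a bounded density on $(0,1/2)^{2(D-2)}$.

## 4.2 Threshold Strategies

The *odds* of an event $A$ are $P_1(A)/P_0(A)$. Let $r_t(m)=\log(q_t(m)/p_t(m))$. By the *posterior* of agent $t+1$ we mean her log-odds $z=r_t(M_t)+\ell(X_{t+1})$. Let $g_m(z)$ be the mass of types that send $m$ at posterior $z$.

**Lemma 1.** Each type sends each message on an interval of posteriors. The function $g_1$ is nondecreasing, vanishes for $z\le0$, and tends to 1 at $+\infty$. The function $g_0$ is nonincreasing, vanishes for $z\ge0$, and tends to 1 at $-\infty$.

*Proof.* Expected costs are affine in the posterior probability. At probability $1/2$ every pass beats both guesses. Near certainty the appropriate guess beats every pass. ∎

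**Lemma 2.**

(i) Given $M_t=m$, the probabilities under $H_0$ and $H_1$ of any event concerning the next $k$ messages differ by a factor of at most $B^k$.

(ii) If $g_n$ is nonincreasing on the posteriors that can follow $M_t=m$, then $\{M_t=m,M_{t+1}=n\}$ has odds at most those of $\{M_t=m\}$.

(iii) If $D=3$, then $r_t(0)\le r_t(*)\le r_t(1)$ whenever these are defined.

*Proof.* The next $k$ messages are functions of $m$, of $k$ signals and of $k$ types. This gives (i).

An event selected with probability $g(z)$ has odds $E_0[e^zg(z)]/E_0[g(z)]$. Suppose that $g(z)\tilde g(z')\ge g(z')\tilde g(z)$ whenever $z>z'$. Multiplying by $e^z-e^{z'}$ and integrating shows that $g$ gives odds at least those given by $\tilde g$. For (ii), take $(g,\tilde g)=(1,g_n)$. For (iii), take $(g_*,g_0)$ and $(g_1,g_*)$, which qualify by Lemma 1. ∎

# Chapter 5. Learning With Private Costs

Notation introduced within a section is local to that section.

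## 5.1 Learning: The Smooth Case

**Theorem 1.** *For any finite $D$, a smooth myopic tandem with bounded likelihood ratios does not learn in probability.*

To correct a wrong 1 profitably, the network must extract from it a message with far lower odds. A stationary chain cannot do so, and we show that smoothness damps every departure from stationarity.

Let $Q^i_m(r)=E_i[g_m(r+\ell)]$ be the probability under $H_i$ that $m$ follows a message of log-odds $r$.

**Lemma 3.** In a smooth network, for each $\delta>0$ there is a $W$ such that, for $r,r'\ge W$ and $i=0,1$,
$$\sum_{m\ne1}Q^i_m(r)\le\delta,\qquad \sum_{m\ne1}|Q^i_m(r)-Q^i_m(r')|\le\delta|r-r'|.$$

*Proof.* The first bound follows from Lemma 1.

Suppose that $\ell$ has density at most $F$ under both hypotheses. Any one type contributes at most $2DF|r-r'|$ to the second sum. It contributes nothing if it sends 1 at posterior $W-b$, and the mass of the remaining types tends to zero as $W\to\infty$.

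Suppose instead that $\mu$ has density at most $F$. A type changes its message at $z>0$ only if $d_m=(1-c_m)e^{-z}$ or $d_m=d_n+(c_n-c_m)e^{-z}$ for some passes $m\ne n$. Integrate first over $d_m$. The mass of types that act differently at two posteriors $z,z'\ge W-b>0$ is then at most $D^2Fe^{b-W}|z-z'|$, which suffices. ∎

*Proof of Theorem 1.* Suppose that the network learns. Below, $C$ denotes constants depending only on $B$ and $D$. Fix $\delta\le1/4$, small in terms of these, and take $W$ from Lemma 3.

Call $m$ *strong* at time $t$ if it has positive probability and $r_t(m)\ge W$. For all large $t$, message 1 is strong, $q_t(1)\ge1-\delta$, and
$$p_{t+1}(1)\ge(1-\delta)\sum_{m\text{ strong}}p_t(m).\tag{5.1}$$

Choose $0<\xi\le\delta e^{-W-b}$. Let $S$ be the last time with $p_S(1)\ge\xi$, and let $T+1$ be the first later time with $p_{T+1}(1)<\xi/2$. We take $\xi$ so small that the preceding properties hold from $S$ on. By (5.1), $T>S$.

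Define the vector
$$v_t(m)=\big(v^0_t(m),v^1_t(m)\big)=\big(p_t(m)/\xi,\;q_t(m)\big)$$
if $m$ is strong, and $v_t(m)=0$ otherwise. Norms and distances are in $\ell^1$. For $S\le t\le T$, (5.1) gives
$$v_t(1)\in[\tfrac12,2]\times[\tfrac12,1],\qquad\sum_m|v_t(m)|\le3.$$

For a positive vector $v$, put $r(v)=\log(v^1/(\xi v^0))$ and
$$\Phi_m(v)=\big(v^0Q^0_m(r(v)),\;v^1Q^1_m(r(v))\big).$$
Set $\Phi_m(0)=0$. Then
$$v_{t+1}(m)=\sum_n\Phi_m(v_t(n))+\mathrm{in}_t(m)-\mathrm{out}_t(m).\tag{5.2}$$
If $m$ is strong at $t+1$, then $\mathrm{in}_t(m)$ is the rescaled flow into $m$ from messages that were not strong. Otherwise $\mathrm{out}_t(m)$ is the rescaled flow into $m$ from strong messages. In each case the other term is zero.

Let $\mathrm{in}_t$ and $\mathrm{out}_t$ be the sums over $m$, and put
$$w_t=|\mathrm{in}_t|+|\mathrm{out}_t|,\qquad \Delta_t=\sum_{m\ne1}|v_{t+1}(m)-v_t(m)|.$$
The total $\sum_m v_t(m)$ changes by $\mathrm{in}_t-\mathrm{out}_t$ in one step. Hence $|v_{t+1}(1)-v_t(1)|\le\Delta_t+w_t$.

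Finally, let
$$K=4(2B)^D,\qquad\mathcal C=\{v\ge0:\ v^0\le Kv^1,\ v^1\le Kv^0\},\qquad a_t=\sum_m\operatorname{dist}(v_t(m),\mathcal C).$$

**I. Unusual odds require change.** We claim that
$$a_t\le2(\Delta_t+w_t)\qquad(S\le t<T).\tag{5.3}$$

Freeze the transitions at time $t$. That is, let $Q^i(n,m)=Q^i_m(r_t(n))$ for strong $n$, and $Q^i(n,m)=0$ otherwise. Let $u$ solve
$$u^i(m)=v^i_t(1)Q^i(1,m)+\sum_{n\ne1}u^i(n)Q^i(n,m),\qquad m\ne1.$$
The row sums over $m\ne1$ are at most $\delta$. By (5.2), $v_t$ solves this system up to a total error of $\Delta_t+w_t$. Therefore $\sum_{m\ne1}|v_t(m)-u(m)|\le2(\Delta_t+w_t)$.

Now $u^i(m)/v^i_t(1)$ is the total $Q^i$-weight of the paths from 1 to $m$ that never return to 1. Each such path is a self-avoiding path with a closed walk attached at each vertex after the first. The closed walks at a vertex weigh at most $\sum_{k\ge0}\delta^k\le2$ in total. So the weight of all paths is between 1 and $2^D$ times that of the self-avoiding ones.

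The two weights of a self-avoiding path differ by a factor of at most $B^D$. Thus $u(m)\in\mathcal C$. Since $v_t(1)\in\mathcal C$ too, (5.3) follows.

**II. Change dies out.** Let $v=v_t(n)$, $v'=v_{t+1}(n)$ and $\lambda=|v-v'|+\operatorname{dist}(v,\mathcal C)$. We claim that
$$\sum_{m\ne1}|\Phi_m(v)-\Phi_m(v')|\le C\delta\lambda.$$
If $\lambda\ge|v|/(8K)$, this holds because the left side is at most $\delta(|v|+|v'|)$. Otherwise all coordinates of $v$ and $v'$ are at least $|v|/(4K)$. Then $|r(v)-r(v')|\le4K|v-v'|/|v|$, and Lemma 3 gives the claim.

Subtract (5.2) at consecutive times and use (5.3). For $S\le t\le T-2$ and small $\delta$,
$$\Delta_{t+1}\le C\delta(2\Delta_t+w_t+a_t)+w_t+w_{t+1}\le\tfrac12\Delta_t+2w_t+w_{t+1}.$$
Since $\Delta_S\le6$, summation yields
$$\sum_{t=S}^{T-1}a_t\le C\Big(1+\sum_{t=S}^{T-1}w_t\Big).\tag{5.4}$$

**III. Too little error is removed.** Let $\mathrm{in}$ and $\mathrm{out}$ be the totals over $S\le t<T$. Entering events have odds at most $e^{W+b}$, so $\mathrm{in}^1\le\delta\,\mathrm{in}^0$. The $P_1$-probability of a strong message stays in $[1-\delta,1]$, so
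$$\mathrm{out}^1\le\delta\,\mathrm{in}^0+\delta.$$

Every $v\ge0$ satisfies $v^0\le Kv^1+K\operatorname{dist}(v,\mathcal C)$, and no exit goes through message 1. Lemmas 2(i) and 3, together with (5.4), therefore give
$$\mathrm{out}^0\le KB\,\mathrm{out}^1+K\delta\sum_{t=S}^{T-1} a_t\le C\delta\,(1+\mathrm{in}^0+\mathrm{out}^0).$$
If $C\delta\le1/8$, then $\mathrm{out}^0\le(1+\mathrm{in}^0)/7$. Hence
$$\sum_mv^0_T(m)\ge1+\mathrm{in}^0-\mathrm{out}^0\ge6/7.$$
By (5.1), $p_{T+1}(1)\ge\frac34\cdot\frac67\,\xi>\xi/2$. This contradicts the choice of $T$. ∎

## 5.2 Learning: Three-valued Messages

**Theorem 2.** *With $D=3$ and bounded likelihood ratios, a myopic tandem does not learn in probability, whatever the distribution $\mu$ of private costs.*

Without smoothness, the probability of passing can drop abruptly as the odds of message 1 grow. The network may make progress at such a drop. We find a level near which there is no abrupt drop on any scale, and use it as a barrier.

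*Proof.* Suppose that the network learns. Write $\rho_t=r_t(1)$, let $\sigma_t$ be the odds of message 0, and let $\psi_t$ be the log-odds of $\{M_t\ne0\}$. Then $\sigma_t\to0$, and $\rho_t\ge\psi_t\to\infty$ by Lemma 2(iii).

Put $\kappa=8B^2$ and $K=2B^2(\kappa+1)$. Choose $\Lambda>B^2$ so that a message with odds at least $\Lambda/B$ is followed by $*$ with probability at most $1/4$ under each hypothesis. Such a message is never followed by 0. Below, $C$ denotes constants depending only on $B$ and $\Lambda$.

We consider only times $t\ge t_0$, where $t_0$ is so large that from then on
$$p_t(0),\,q_t(1)\ge1-\frac1{2K},\qquad e^{\rho_t}\ge2K\Lambda,\qquad\sigma_t\le\frac1{4\kappa}.$$
In particular, there are no direct moves between 0 and 1. Let
$$u_t=P_1(M_{t+1}=*\mid M_t=1),\qquad v_t=P_0(M_{t+1}=*\mid M_t=0).$$
Here $v_t$ is a fixed nondecreasing function of $\sigma_t$. Likewise $u_t=U(\rho_t)$, where $U(\rho)=E_1[1-g_1(\rho+\ell)]$ is nonincreasing and tends to zero. The function $U$ is positive everywhere, since otherwise $p_t(1)$ would eventually be positive and nondecreasing.

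Fix $\eta>0$, small in terms of $B$ and $\Lambda$. We use the Hardy–Littlewood maximal inequality: for a finite measure on $\mathbb R$, the points lying in some interval whose mass exceeds $\eta$ times its length form a set of finite Lebesgue measure. Applied to $-dU$, it gives arbitrarily large $a$ such that, with $u=U(a)$,
$$|U(\rho)-u|\le\eta|\rho-a|\quad\text{for all }\rho.\tag{5.5}$$

Set
$$h=\frac u{2\eta},\qquad\theta=70Kue^{-a},\qquad w_t=u+\eta(a-\rho_t)^+.$$
Then $u_t\le w_t$. Take $a$ so large that $h\le1$, $\theta\le u/(16\Lambda)$ and $a\ge\rho_{t_0}+1/\eta$.

Call a time $t$ *high* if $*$ has positive probability and odds above $e^{\rho_t}/K$. Call it *loud* if $v_t>\theta$, and *quiet* otherwise.

**I. Bounds on short steps.** For $t'\in\{t+1,t+2\}$, let
$$\mathrm{Out}=P_1(M_t=1,\,M_{t'}\ne1),\qquad\mathrm{In}=P_1(M_t\ne1,\,M_{t'}=1).$$
Let $o=\mathrm{Out}/q_t(1)$ and $i=\mathrm{In}/q_t(1)$. Both are at most $1/K$.

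If $t$ is not high, Lemma 2(i) gives $p_{t'}(1)/p_t(1)\ge1-B^2o+2(\kappa+1)i$. Also $q_{t'}(1)/q_t(1)\le1+i$. We use the inequality $\log(1-x+y)\ge-2x+y/2$, valid for $0\le x\le1/2$ and $0\le y\le1$. It yields
$$\rho_{t'}-\rho_t\le\tfrac\kappa2\,\mathrm{Out}-\kappa\,\mathrm{In}\qquad(t\text{ not high}).\tag{5.6}$$
Consequently $I_t=\rho_t+\kappa q_t(1)$ satisfies
$$I_{t+1}\le I_t\quad\text{and}\quad I_{t+2}\le I_t\qquad(t\text{ not high}).\tag{5.7}$$
At a high time, the same computation without the term $2(\kappa+1)i$ shows that $\rho_t$ and $I_t$ rise in one step by at most $C(q_t(*)+u_t)$.

Next let $Y_t=(q_t(*)-\Lambda p_t(*))^+$. Consider the three contributions to $q_{t+1}(*)-\Lambda p_{t+1}(*)$.

- The flow from 1 contributes at most $u_t$.
- The flow from 0 contributes at most zero.
- The flow from $*$ contributes at most zero if $*$ has odds below $\Lambda/B$. Otherwise it contributes at most $Y_t/4$, by Lemma 2(ii).

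So $Y_{t+1}\le Y_t/4+u_t$. Moreover, $q_t(*)\le2Y_t$ at high times.

We claim that $Y_t\le4w_t$ for all $t\ge t_0$. This holds at $t_0$ because $w_{t_0}\ge1$. If it holds at $t$, then $\rho_{t+1}\le\rho_t+Cw_t$. Hence $w_{t+1}\ge(1-C\eta)w_t\ge w_t/2$, and $Y_{t+1}\le2w_t\le4w_{t+1}$. We have shown that
$$Y_t\le4w_t,\qquad\rho_{t+1}-\rho_t\le Cw_t,\qquad I_{t+1}-I_t\le Cw_t,\tag{5.8}$$
and that $q_t(*)\le8w_t$ at high times.

If $t$ is high and $\rho_t\ge a-h$, it follows that $p_t(*)\le12Kue^{1-a}\le\theta/2$. Since $p_{t+1}(*)\ge v_t/2$, we obtain:
$$\text{if }t+1\text{ is high and }\rho_{t+1}\ge a-h,\text{ then }t\text{ is quiet.}\tag{5.9}$$

**II. The first crossing.** There are infinitely many pairs of consecutive high times, since otherwise (5.7) would bound $\rho_t$. By (5.9), there is a first time $T$ that is high and quiet and has $\psi_T\ge a$.

Call $t$ a *restart* if $\rho_t<a-h$ and $p_t(*)\le8w_t$. The time $t_0$ is a restart, and so is every high time with $\rho_t<a-h$. Let $S$ be the last restart before $T$. All high times in $(S,T]$ then have $\rho_t\ge a-h$.

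We claim that every high time in $(S,T)$ is loud. Otherwise some $t\in(S,T)$ is high and quiet, and so satisfies
$$t\text{ is quiet},\qquad *\text{ has odds at least }\Lambda,\qquad p_t(*)\le4\theta,\qquad\psi_t<a.\tag{5.10}$$
We show that (5.10) persists until $T$.

Since $t$ is not a restart, $\rho_t\ge a-h$. Since $P_0(M_t\ne0)\ge e^{-a}/2$, the bound on $p_t(*)$ gives $\rho_t\le\psi_t+Cu\le a+h$. By (5.5), $u/2\le u_t\le3u/2$. Therefore
$$q_{t+1}(*)\ge u/4,\qquad p_{t+1}(*)\le\tfrac14p_t(*)+v_t+Bu_te^{-\rho_t}\le3\theta.$$
These give the second and third conditions at $t+1$.

Nothing enters message 0 in this step. So $\sigma_{t+1}\le\sigma_t$ by Lemma 2(ii), and $t+1$ is quiet. The event $\{M_t\ne0\}$ loses nothing and gains only an event with odds below 1, so $\psi_{t+1}<a$. Thus (5.10) holds at $T$, which is impossible. This proves the claim.

By the claim and (5.9), no two consecutive times in $(S,T]$ are high.

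**III. A loud time comes first.** We show that some loud time $\tau\in[S,T)$ has $\rho_\tau\le a-h/2$. Suppose not. Then $S$ is quiet. Put
$$J_t=\rho_t-\kappa\big(q_t(*)-\Lambda p_t(*)\big),\qquad d=a-\rho_S>h.$$
We have $w_S\le3\eta d$ and $p_{S+1}(*)\le8w_S+\theta+Bu_S\le Cw_S$. By (5.8),
$$J_{S+1}\le a-d+C\eta d\le a-3h/4.$$

Assume that $S<t\le T$ and $J_t\le a-3h/4$. By (5.8), $\rho_t\le J_t+4\kappa w_t$. If $\rho_t>a-h/2$, then $w_t\le3\eta h$, and this inequality fails for small $\eta$. Hence $\rho_t\le a-h/2$. It follows that $t<T$, that $t$ is quiet and therefore not high, and that $u_t\ge u$.

In the next step, the flow from 1 to $*$ has odds at least $4\Lambda$. The flow from 0 to $*$ has $P_0$-probability at most $\theta$. The flow from $*$ to 0 has odds below 1. So $q_t(*)-\Lambda p_t(*)$ changes by at least $\frac34\mathrm{Out}-\Lambda\theta-\mathrm{In}$. Since $\mathrm{Out}\ge u/2$, (5.6) gives
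$$J_{t+1}-J_t\le\kappa\big(\Lambda\theta-\tfrac14\mathrm{Out}\big)\le0.$$
The induction therefore reaches $T$ and gives $\rho_T\le a-h/2$, contrary to $\rho_T\ge\psi_T\ge a$.

**IV. The contradiction.** We pass from $\tau$ to $T$ in steps of length one or two. If $\tau$ is high, take one step using (5.8). The time $\tau+1$ is then not high, by (5.9). From a time that is not high, use (5.7), stepping over any high time other than $T$. This gives $I_T\le I_\tau+Cw_\tau$.

Let $y=\rho_T-\rho_\tau\ge a-\rho_\tau\ge h/2$, and let $x=(q_\tau(1)-q_T(1))^+$. Then $u\le4\eta y$ and $w_\tau\le5\eta y$, so
$$y\le\kappa x+C\eta y.\tag{5.11}$$

Because $\tau$ is loud and $T$ is quiet, $\sigma_T\le\sigma_\tau$. Lemma 2(iii) and $q_T(*)\le8u$ give
$$1-q_\tau(1)\ge\sigma_\tau\big(1-p_\tau(1)\big),\qquad1-q_T(1)\le\sigma_\tau\big(1-p_T(1)\big)+8u.$$
Also $p_\tau(1)-p_T(1)\le x+y$, because $p_t(1)=q_t(1)e^{-\rho_t}$ and $\rho_\tau\ge0$. Hence $x\le\sigma_\tau(x+y)+8u$, and so $x\le y/(2\kappa)+16u$.

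Now (5.11) gives $y\le y/2+C\eta y$, which is false for small $\eta$. ∎

## 5.3 Learning: Ten-valued Messages

**Theorem 3.** *Let the signal be binary and equal to the state with probability $\pi\in(1/2,1)$. For $D=10$ there is a distribution $\mu$, depending on $\pi$, under which the myopic tandem learns in probability. Almost surely every agent has a unique optimal message.*

The same then holds for $D>10$, since one can add passes that no type uses.

The construction has three steps. We first arrange that two passes, the *anchors*, have log-odds on a fixed lattice. We then suppose that an outside clock occasionally lets rare types start a run test from an anchor. Finally we replace the clock by very small displacements in the anchors' odds.

In this section log-odds are taken to base $\lambda=\pi/(1-\pi)$, so a signal adds $\pm1$. Constants in $O(\cdot)$ depend only on $\pi$, and $\varepsilon>0$ is small.

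### 5.3.1 The Types

The *positive* messages are the guess 1, a filler $N$, two anchors $A_0,A_1$, and a relay $R$. The *negative* messages are their mirror images $0,\bar N,\bar A_0,\bar A_1,\bar R$.

A type $(m,\alpha,\beta)$, with $1/8\le\alpha\le\beta$, sends $N$ on $[1/8,\alpha)$, sends $m$ on the *window* $[\alpha,\beta)$, and sends 1 on $[\beta,\infty)$. It acts symmetrically below $-1/8$. Between $-1/8$ and $1/8$ it sends $R$, or $A_0$ if $m=R$.

Every such rule comes from admissible costs. Take a concave piecewise linear function of the posterior probability that is symmetric about $1/2$, has its kinks at the prescribed cutoffs, and meets the costs of the guesses at the posteriors $\pm\beta$. If its slopes are small enough, its pieces define cost pairs in $(0,1/2)^2$. Give the unused passes distinct constant costs just below $1/2$.

For $0<s<1$, define $\omega(s)\in(0,1)$ by
$$\frac{1+\lambda\,\omega(s)}{\lambda+\omega(s)}=\lambda^{-s}.$$
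This function is continuous and strictly decreasing. Its role is as follows. Suppose an event has log-odds $r$, and we select from it with probabilities in the ratio $1:\omega(s)$ after a low and a high signal. Then the selected event has log-odds $r-s$.

Let
$$\Gamma=\{\tfrac14,\tfrac34,\tfrac54,\dots\},\qquad\gamma(r)=\tfrac12\lfloor2r\rfloor-\tfrac14,\qquad j(r)=\lfloor2r\rfloor\bmod2.$$
The function $r-\gamma(r)$ has period $1/2$ and takes values in $[1/4,3/4)$. There are four families of types.

1. *Filler types* have $\alpha=\beta$. Those with $\beta>z$ have mass $G(z)$. Initially $G(z)=G_0(z)=\varepsilon e^{-\varepsilon z}$.

2. *Anchor types.* For each $\alpha\in\{\frac14,\frac12,\frac34,\dots\}$ there are types $(A_{j(\alpha)},\alpha,\beta)$ with $\beta\in(\alpha,\alpha+\frac14]$. For $z\in[\alpha,\alpha+\frac14)$, those with $\beta>z$ have mass
$$f(z)=\varepsilon^2\,\omega\big(z-\gamma(z)\big)^{1+\lfloor z/2\rfloor}.$$
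This function is continuous and strictly decreasing on each such interval.

3. *Gate types.* For each $\gamma\in\Gamma$, a mass $k(\gamma)$ of types sends $R$ on a small window around $\gamma$, to be chosen later. We set $k(\gamma)=\varepsilon^2\omega(\frac12)^{\gamma/2}$ for $\gamma\ge\frac34$, and $k(\frac14)=k(\frac94)/\omega(\frac34)$.

4. All remaining mass has $\alpha=\beta=1/8$.

The masses in families 2 and 3 decay at an exponential rate independent of $\varepsilon$. Hence, at every $z\ge1/8$,
$$N\text{ has probability }(1+O(\varepsilon))G_0(z),\quad\text{and the other passes have probability }O(\varepsilon)G_0(z).\tag{5.12}$$

### 5.3.2 The Network With a Clock

We define an auxiliary process in which agents compute Bayesian posteriors and follow the rules above, with two conventions. Both are mirrored on the negative side.

- No anchor is sent at a positive posterior $z\in\frac14\mathbb Z$. The anchor types whose windows begin at $z$ send $N$ there.
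- A gate type at $\gamma$ sends $N$ on $[1/8,\gamma)$ and 1 above $\gamma$. At $\gamma$ itself it sends $R$ if its predecessor sent $R$ or an *open* anchor, and sends $N$ otherwise.

Let $\rho_t$ and $\nu_t$ be the log-odds of 1 and $N$. At each time $t\ge4$ at which $R$ has probability zero, the anchor $A_{j(\rho_{t-1})}$ is open. In all other cases an anchor is *closed*.

The masses were chosen to give two exact identities.

**(A)** A message with log-odds $r>3/2$, where $r\notin\frac14\mathbb Z$, feeds only the anchor $A_{j(r)}$, and this flow has log-odds $\gamma(r)$. Indeed, $j(r\pm1)=j(r)$ and $f(r+1)/f(r-1)=\omega(r-\gamma(r))$.

**(R)** Suppose that $R$ or an open anchor has log-odds $\gamma\in\Gamma$. Its flow into $R$ has log-odds $\gamma-\frac12$ if $\gamma\ge\frac74$, and log-odds $\frac12$ if $\gamma=\frac54$.

The first agent's posterior is $\pm1$. The second agent's is $\pm2$ or 0, and her message reveals which. The sign of $M_3$ is therefore the majority of three signals. Only $0,\bar N,N,1$ occur at time 3, and the process is symmetric from then on.

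For $t\ge3$, let $x_t=P_0(M_t\text{ is positive})$ and $\psi_t=\log_\lambda\frac{1-x_t}{x_t}$. Then
$$\psi_3=\log_\lambda\frac{\lambda^2(\lambda+3)}{3\lambda+1}>\frac32,$$
where the inequality is equivalent to $(\sqrt\lambda-1)^3>0$.

**Lemma 4.** For small $\varepsilon$ there is a continuous, strictly decreasing $G=(1+O(\varepsilon))G_0$ such that $\psi_t$ is nondecreasing and tends to infinity, and the following hold for all $t\ge3$.

(a) Both $\rho_t$ and $\nu_t$ equal $\psi_t+O(\varepsilon)$. The numbers $\rho_3,\nu_3,\dots,\rho_t,\nu_t$ lie outside $\frac14\mathbb Z$ and are distinct modulo 1.

(b) An anchor of positive probability has log-odds in $\Gamma\cap[\frac54,\psi_t]$, within 1 of $\psi_t$.

(c) If $R$ has positive probability, its log-odds equal $\frac12$ or lie in $\Gamma\cap[\frac54,\psi_t]$. Moreover, $p_t(R)\le G_0(\psi_t)x_t$.

*Proof.* We argue by induction, modifying $G$ along the way. The estimates at time 3 follow from (5.12). Assume the assertions up to time $t$. For small $\varepsilon$ they imply $\rho_t,\nu_t>3/2$ and $|\rho_t-\nu_t|<1/2$.

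*The error.* Every posterior that follows a positive message is at least $1/4$, except when $R$ has log-odds $1/2$ and the signal is low. That event has log-odds $-1/2$. By symmetry,
$$x_{t+1}=x_t-\pi\big(1-\lambda^{-1/2}\big)p_t(R)\tag{5.13}$$
when $R$ has log-odds $1/2$, and $x_{t+1}=x_t$ otherwise. In particular, $0\le\psi_{t+1}-\psi_t=O(\varepsilon)$.

*The estimates in (a).* Under each hypothesis, message 1 receives a fraction $1-O(\varepsilon)$ of the probability of positive posteriors. This gives the estimate for $\rho_{t+1}$.

The positive messages other than $R$ lead to posteriors within 2 of $\psi_t$. By (5.12), they send a fraction $(1+O(\varepsilon))G_0(\psi_t)$ of their probability to $N$ under each hypothesis. The messages $R$ and $\bar R$ add $O(\varepsilon)p_t(R)$ under $H_0$, at posteriors at most $\psi_t+1$. By (c), this is a relative contribution of $O(\varepsilon)$ under both hypotheses. So $\nu_{t+1}=\psi_{t+1}+O(\varepsilon)$, with a constant that does not grow during the induction.

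*Assertion (b).* Only 1 and $N$ feed the anchors. If they feed the same anchor, then $\gamma(\rho_t)=\gamma(\nu_t)$, because $|\rho_t-\nu_t|<1/2$. Now apply (A).

*Assertion (c).* The relay is fed by an open anchor or by itself, never by both, so (R) gives its log-odds. It begins with $P_0$-probability $O(\varepsilon)G_0(\psi_t)x_t$. This probability decreases, while $x_t$ stays fixed, until the log-odds reach $1/2$. At the next time $R$ has probability zero.

*Distinctness in (a).* Raising $G$ at $\rho_t-1$ moves an event with log-odds $\rho_t-1$ from message 1 to $N$. This strictly raises $\rho_{t+1}$ and strictly lowers $\nu_{t+1}$. All but countably many small increments therefore give the required distinctness and avoid $\frac14\mathbb Z$.

The posterior $\rho_t-1$ has not occurred earlier. We can thus confine the change to a short interval containing no other posterior used so far. We keep $G$ continuous and strictly decreasing, and change it by a factor within $1\pm\varepsilon2^{-t}$. To obtain distinctness at time 3, we make the same adjustment at the posterior 1. This leaves all log-odds at times 1 and 2 unchanged.

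*Divergence.* Suppose that $\psi_t$ is bounded. Then every open anchor has $P_0$-probability bounded below. Each relay lasts a bounded number of steps and uses gate masses bounded below. By (5.13), each of infinitely many relays lowers $x_t$ by at least a fixed amount, which is impossible.

Thus $\psi_t\to\infty$. Only finitely many modifications of $G$ then meet any bounded interval, so the final $G$ has the stated properties. ∎

### 5.3.3 Removing the Clock

*Proof of Theorem 3.* Call the numbers $\rho_t\pm1$ and $\nu_t\pm1$ of the auxiliary process, for $t\ge3$, the *free points*. They are distinct, lie outside $\frac14\mathbb Z$, and tend to infinity. We can therefore reserve pairwise disjoint open intervals around all the free points and all positive $\alpha\in\frac14\mathbb Z$. Write the latter intervals as $(\alpha-2\eta_\alpha,\alpha+2\eta_\alpha)$, with $\eta_\alpha<1/16$.

**I. Trimming the anchor windows.** For an anchor type with window $[\alpha,\beta)$, first replace $\beta$ by $\min(\beta,\ \alpha+\frac14-\eta_{\alpha+1/4})$. Then replace $\alpha$ by $\min(\alpha+\eta_\alpha,\beta)$.

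This changes no decision at a free point and implements the first convention. No anchor is now sent near a positive point of $\frac14\mathbb Z$. The choice probabilities of the non-gate types are continuous at these points and at the free points.

**II. Closing the anchors.** Given small numbers $\delta_t>0$, define the *target law* of the state and $M_t$ for $t\ge4$. It is the auxiliary law, except that each closed anchor of positive probability gives up $P_1$-probability $\delta_t$ to message 1. The mirror change is made on the negative side. At time 3 the target is the auxiliary law itself. We require $\delta_t$ to be so small that every displaced posterior stays in its reserved interval, and within $\eta_\alpha$ of $\alpha$ if it started at $\alpha\in\frac14\mathbb Z$.

Under the target law, the posteriors following a closed anchor lie strictly below their points of $\Gamma$. Those following $R$ or an open anchor do not move. By Lemma 4, each $\gamma\in\Gamma$ is involved in only finitely many displacements.

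Give the gate types at $\gamma$ a window centered at $\gamma$, with radius smaller than $\eta_\gamma$ and smaller than all these displacements. Under the target law they then obey the second convention on the basis of their posteriors alone. The transition probabilities do not otherwise depend on these radii, so the radii may be chosen last.

**III. Reaching the targets.** The myopic process agrees with the auxiliary process through time 3. Suppose that its law at time $t\ge3$ is the target, and compare the resulting law at $t+1$ with the auxiliary one.

- The same messages have positive probability.
- The probabilities of $R$, and of the set of positive messages, agree exactly under both hypotheses.
- All other differences tend to zero with $\delta_t$, and vanish if $t=3$.

It remains to make small corrections to the anchors and to $N$. An anchor of positive probability at $t+1$ is fed by 1 or by $N$, through two posteriors at or near free points. Changing $f$ at these posteriors exchanges probability only between that anchor and message 1. The two posteriors have different odds, so the corresponding vectors of $(P_0,P_1)$-probabilities are linearly independent. Hence any sufficiently small correction to the anchor's two probabilities can be made.

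In the same way, changing $G$ at the two posteriors that follow message 1 corrects $N$. Message 1 is then correct as well, since the total over positive messages is correct.

The functions $f$ and $G$ are continuous and strictly decreasing on the intervals reserved for free points. Small corrections can therefore be made inside these intervals while preserving both properties. They amount to moving the cutoffs $\beta$ of some types. Each such interval is used at only one time, so the corrections do not interfere.

The number $\delta_t$ enters only the steps into and out of time $t$. Each step succeeds whenever its two parameters lie below some positive bound. All the $\delta_t$ can thus be chosen simultaneously.

We have defined a single distribution $\mu$ under which the myopic process has the target law at every time $t\ge3$. Its cutoffs have atoms only at $\pm1/8$ and at the endpoints of trimmed windows and gate windows. None of these is among the countably many posteriors that occur, so indifference has probability zero.

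Finally, under $H_1$ the message is positive with probability $1-x_t\to1$. For fixed $Z$, agent $t$ has a posterior in $(0,Z]$ with $P_1$-probability at most $\lambda^Zx_t\to0$. Since $g_1(z)\to1$ as $z\to\infty$, we obtain $q_t(1)\to1$. By symmetry, $p_t(0)\to1$. ∎

# Chapter 6. Conclusion

## 6.1 Research Summary

The failure of three-valued messages found in [Dia09] does not depend on cascades or on common costs. It holds for every distribution of private passing costs, and it extends to every finite alphabet in smooth networks. It does not extend to all finite alphabets without smoothness: with ten messages and symmetric binary signals, a suitable fixed population of myopic agents learns the state.

## 6.2 Areas for Future Research

The least number of messages that permits learning lies between four and ten, and we have not determined it. The distribution in Theorem 3 is finely tuned to the signal, and we make no claim about its robustness or its rate of learning. It also remains open which bounded signal structures, other than symmetric binary ones, admit such a distribution.
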